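\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}
\begin{document}
\title{How Much Lookahead Does Semi-online Scheduling Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In semi-online scheduling with $k$-lookahead, an algorithm sees the next $k$ jobs when it assigns the current job to one of $m$ identical machines. Dwibedy and Mohanty claimed that $k=1$ gives makespan ratios $\frac43$ on two machines and $\frac{16}{11}$ on three. These claims fail: with unrestricted job sizes, the optimal deterministic ratios remain $\frac32$ and $\frac53$ for every fixed $k$.
We determine what lookahead does achieve when the sizes lie in a known interval $[1,\Delta]$. Fix a ratio $1<\rho<\frac32$. For two and three machines we find the least lookahead of a $\rho$-competitive deterministic algorithm, up to an additive constant that depends only on $\rho$. The ratio $\frac43$ on two machines needs $\frac13\Delta+O(1)$ jobs. The ratios $\frac{16}{11}$ and $\frac{15}{11}$ on three machines need $\frac{51}{88}\Delta+O(1)$ and $\frac{42}{55}\Delta+O(1)$ jobs. For $m$ machines we prove that the least lookahead is
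$\frac{7\rho-2\rho^2-4}{\rho(2\rho-1)^2}\,m\Delta+O_\rho(m+\Delta)$.
\end{abstract}
\keywords{Competitive Analysis, Identical Machines, Lookahead, Lower Bounds, Makespan, Semi-online Scheduling.}

\section{Introduction}
In the $m$-machine scheduling problem, a list of jobs is distributed over $m$ identical machines. The aim is to minimize the largest machine load, called the \emph{makespan}.

\smallskip\noindent\textbf{Online Scheduling and Lookahead.}
An online algorithm assigns each job for good before it sees the next one. With $k$-lookahead it also sees the sizes of the following $k$ jobs, but it cannot postpone the current job.

\smallskip\noindent\textbf{Competitive Analysis.}
An algorithm $ALG$ is \emph{$\rho$-competitive} if $C_{ALG}(\sigma)\le\rho\,C_{OPT}(\sigma)$ for every list $\sigma$, where $C_{ALG}$ is its makespan and $C_{OPT}$ is the optimal makespan. All algorithms in this paper are deterministic, and their running time is not restricted. We allow no additive constant, since such a constant makes the problem trivial when job sizes are bounded.

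\smallskip\noindent\textbf{Related Work.}
Graham's List Scheduling (LS) puts each job on a least loaded machine and is $(2-\frac1m)$-competitive \cite{G66}. Faigle et al.\ \cite{FKT} showed that this is optimal for $m=2,3$. For sizes in $[1,\Delta]$ and no lookahead, He and Zhang \cite{HZ} obtained the optimal ratio $\min\{\frac{1+\Delta}2,\frac32\}$ on two machines, and He and D\'osa \cite{HD} studied three machines.

A reordering buffer lets an algorithm postpone jobs. One slot gives the optimal ratio $\frac43$ on two machines \cite{KKST,Z97}. Englert et al.\ \cite{EOW} found the optimal buffer ratio for every $m$. It is $\frac{15}{11}$ for $m=3$, tends to about $1.4659$, and is attained with $\Theta(m)$ slots. Albers and Hellwig \cite{AH} obtained the same ratios with few migrations.

In paging and server problems, an adversary can neutralize a fixed lookahead by padding the input \cite{A97,BB}. Grove \cite{Gr} measured lookahead by total size in bin packing. Zheng et al.\ \cite{ZCLX} studied two machines with an \emph{initial} lookahead, which covers a prefix of the list whose total size is at least a given multiple of the largest size. The sliding window considered here is the model of Dwibedy and Mohanty \cite{DM}. They state lower bounds $\frac43$ for $m=2$ and $\frac{15}{11}$ for $m=3$, and upper bounds $\frac43$ and $\frac{16}{11}$ with $k=1$.

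\smallskip\noindent\textbf{Research Motivation.}
Dwibedy and Mohanty ask how much lookahead a given ratio requires, what happens for $m>3$, and what can be said for special job sequences. They notice that jobs of size zero defeat their model, and exclude them. However, small positive jobs do the same damage (Theorem~\ref{pad}), so their upper bounds do not hold. The right question is how the lookahead must grow with the spread of the sizes. Let
\[
K_m(\rho,\Delta)
\]
be the least $k$ for which some algorithm with $k$-lookahead, knowing $\Delta$, is $\rho$-competitive on all lists with sizes in $[1,\Delta]$. To our knowledge this quantity has not been determined before, even for $m=2$.

\smallskip\noindent\textbf{Our Contribution.}
Let $1<\rho<\frac32$ and define
\[
\lambda_m(\rho)=\begin{cases}3-2\rho&\text{if }m=2,\ \rho>\frac43,\\[2pt]
\frac{(m-\rho)(2-\rho)}{\rho}&\text{otherwise,}\end{cases}
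\qquad
\mu(\rho)=\frac{7\rho-2\rho^2-4}{\rho(2\rho-1)^2}.
\]
We prove two pairs of matching bounds, valid for every $\Delta\ge1$.
\begin{enumerate}
\item If $m\in\{2,3\}$, or if $m\ge4$ and $\rho\le1+\frac1{2m-3}$, then (Theorems~\ref{lb1} and~\ref{ub1})
\[
\lambda_m(\rho)\Delta-2m\ \le\ K_m(\rho,\Delta)\ \le\ \lambda_m(\rho)\Delta+\tfrac m{\rho-1}+1 .
\]
\item For every $m\ge3$ (Theorems~\ref{lb2} and~\ref{ub2}),
\[
(\mu(\rho)m-1)\Delta-2m\ \le\ K_m(\rho,\Delta)\ \le\ (\mu(\rho)m+2)\Delta+\tfrac{16m}{3-2\rho}+\tfrac m{\rho-1}+1 .
\]
Hence $K_m(\rho,\Delta)/(m\Delta)\to\mu(\rho)$ as $m$ and $\Delta$ tend to infinity.
\end{enumerate}
All the lower bounds for bounded sizes come from one family of lists. It is a padded variant of the classical list of equal jobs followed by a long job \cite{FKT}. Most of the work goes into showing that no other list is substantially harder. Our algorithms keep the loads uneven and level them in a final phase, an idea taken from \cite{EOW,AH}.

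\section{Preliminaries}
\subsection{$m$-machine Scheduling Problem ($P_m\,|\,C_{max}$)}
The input is a list $\sigma=\langle J_1,\dots,J_n\rangle$ with sizes $p_1,\dots,p_n>0$, and the machines are $M_1,\dots,M_m$. We write $l_j$ for the load of $M_j$ and $S$ for the total size assigned so far. LPT is LS applied in non-increasing order of size \cite{G69}. We use the following standard facts.

\begin{lemma}[\cite{G66,G69}]\label{basic}
$C_{OPT}$ is at least the largest size $p_{max}$, at least $\frac1m\sum_ip_i$, and at least twice the $(m+1)$-st largest size. When LS assigns a job of size $p$, the machine that receives it has load at most $\frac1m\sum_ip_i+p$.
\end{lemma}

\subsection{The $k$-Lookahead Model}
When $J_i$ arrives, the algorithm knows $p_1,\dots,p_{\min\{i+k,n\}}$. It does not know $n$ in advance, and it recognizes the end of the list when fewer than $k$ further jobs are shown. Thus it can plan the last $k$ jobs offline. Marking $J_n$ as last when it first becomes visible would change $K_m$ by at most one.

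An algorithm may choose the machine of a visible job before that job arrives. We then count the job as assigned.

\smallskip\noindent\textbf{Illustration with $1$-lookahead.}
For $m=3$, the first three decisions are the same on $\langle3,3,3,1\rangle$ and $\langle3,3,3,1,6\rangle$. The optima are $4$ and $6$. If two jobs of size $3$ share a machine, the first list has makespan at least $6$. Otherwise the second has makespan at least $9$. So the ratio is at least $\frac32>\frac{16}{11}$. For $m=2$, the lists $\langle3,3,1\rangle$ and $\langle3,3,1,7\rangle$ force $\frac{10}7>\frac43$ in the same way. These examples contradict the upper bounds claimed in \cite{DM}. The padding argument known from paging gives more.

\begin{theorem}\label{pad}
If all positive sizes are allowed, then for every $m$ and every fixed $k$ the infimum of the competitive ratios with $k$-lookahead is the same as without lookahead. In particular, it is $\frac32$ for $m=2$ and $\frac53$ for $m=3$.
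\end{theorem}
\begin{proof}
Let $ALG$ be $\rho$-competitive with $k$-lookahead, $k\ge1$, and let $\delta>0$. After each job $J_i$ insert $k$ dummy jobs of size $\delta p_12^{-i}/k$. When $J_i$ arrives, an online algorithm knows the whole window of $ALG$ in the padded list, so it can copy the decision of $ALG$. The dummy jobs have total size at most $\delta p_1\le\delta C_{OPT}$. The online algorithm is therefore $\rho(1+\delta)$-competitive. The values for $m=2,3$ follow from \cite{G66,FKT}.\qed
\end{proof}

\noindent\textbf{Notation.}
From now on we scale the sizes to lie in $[1/\Delta,1]$. We fix $1<\rho<\frac32$ and put
\[
\gamma=\rho-1,\qquad x=\frac1{1+2\gamma},\qquad\text{so that}\quad 0<\gamma<\tfrac12<x<1 .
\]

\section{Competitive Analysis Results on $2$ and $3$ Identical Machines}
The results of this section hold under the assumption
\begin{equation}\label{range}
m\in\{2,3\},\qquad\text{or}\qquad m\ge4\ \text{ and }\ \gamma\le\tfrac1{2m-3}.
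\end{equation}
Lemmas~\ref{adv} and~\ref{reduce} hold for every $m\ge2$.

\subsection{Lower Bound Result}
\begin{lemma}\label{adv}
Let $e$ be an integer with $1\le e\le m-1$, let $r=m-e+1$, and let $\gamma\le y\le x$. Then
\[
K_m(\rho,\Delta)\ \ge\ \Delta\cdot\min\Big\{\frac{2my}\rho-ry,\ \ \frac{m(1+y)}\rho-ry-e\Big\}-2m .
\]
\end{lemma}
\begin{proof}
By continuity we may assume $\gamma<y<x$. If $y<1/\Delta$, the right side is negative, so assume $y\ge1/\Delta$. Let $k$ be smaller than the right side. Then $\lambda=(k+m)/\Delta$ is smaller than both terms of the minimum.

The list $\sigma_1$ consists of $r$ jobs of size $y$ followed by $k$ jobs of size $1/\Delta$. The list $\sigma_2$ is $\sigma_1$ followed by $e$ jobs of size $1$. An algorithm with $k$-lookahead treats the first $r$ jobs identically in both lists.

To schedule $\sigma_1$ offline, put these $r$ jobs on different machines and add the short jobs by LS. This gives
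\[
C_{OPT}(\sigma_1)\le\max\Big\{y,\frac{ry+\lambda}m\Big\}<\frac{2y}\rho .
\]
For $\sigma_2$, put two jobs of size $y$ together, put each of the other $m-1$ jobs of size $y$ or $1$ alone, and add the short jobs by LS. Since $\gamma<y<x$,
\[
C_{OPT}(\sigma_2)\le\max\Big\{1,2y,\frac{ry+e+\lambda}m\Big\}<\frac{1+y}\rho .
\]
\textbf{Case 1:} Two of the first $r$ jobs share a machine. Then $C_{ALG}(\sigma_1)\ge2y$.

\noindent\textbf{Case 2:} They are on different machines. As $r+e=m+1$, some job of size $1$ in $\sigma_2$ shares a machine with another job of size at least $y$. Then $C_{ALG}(\sigma_2)\ge1+y$.

In both cases the ratio exceeds $\rho$.\qed
\end{proof}

\begin{theorem}\label{lb1}
If $1<\rho<\frac32$ and \eqref{range} holds, then $K_m(\rho,\Delta)\ge\lambda_m(\rho)\Delta-2m$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{adv} with $e=1$. If $m=2$ and $\gamma>\frac13$, take $y=\gamma$. The two terms are $2\gamma(1-\gamma)/\rho$ and $1-2\gamma=\lambda_2(\rho)$, and the second is the smaller.

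Otherwise take $y=1-\rho/m$. Both terms then equal $(m-\rho)(2-\rho)/\rho$. We have $y\ge\gamma$, because $\gamma\le\frac13$ when $m=2$ and $y>\frac12$ when $m\ge3$. The condition $y\le x$ is equivalent to $(2m-3)\gamma\le1+2\gamma^2$. This follows from \eqref{range}; for $m=3$ it reads $(1-\gamma)(1-2\gamma)\ge0$.\qed
\end{proof}

\subsection{A Semi-online Algorithm with Near-Minimum Lookahead}
Call an online algorithm \emph{$\lambda$-good} if, on all lists with sizes at most $1$, its makespan is at most
$\rho\max\{p_{max},(S+\lambda)/m\}$.
Such an algorithm works as if short jobs of total size $\lambda$ were still to come. Lookahead makes this assumption safe.

\begin{lemma}\label{reduce}
If a $\lambda$-good algorithm exists, then $K_m(\rho,\Delta)\le\lceil\lambda\Delta+m/\gamma\rceil$.
\end{lemma}
\begin{proof}
Let $k=\lceil\lambda\Delta+m/\gamma\rceil$. If $n\le k$, the whole list is visible at the start and we schedule it optimally. Otherwise we run the $\lambda$-good algorithm on the first $n-k$ jobs. At that point we know the whole list, and hence $a=\frac1m\sum_ip_i$.

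Fewer than $m/\gamma$ jobs are larger than $\gamma a$. We feed those that are still unassigned to the $\lambda$-good algorithm. At least $\lambda\Delta$ jobs remain, and their total size is at least $\lambda$. So the makespan is now at most $\rho\max\{p_{max},a\}$. We add the remaining jobs by LS, and each finishes by $a+\gamma a=\rho a$.\qed
\end{proof}

For $m=2$ and $\rho>\frac43$ we use LS as the $\lambda$-good algorithm. In the other cases we put
\[
\theta=1-\frac\rho m,\qquad U(S)=\frac\rho m\big(S+\lambda_m(\rho)\big)=(1-\theta)S+(1-\gamma)\theta ,
\]
and use the following rule.

\medskip\noindent\textbf{Algorithm 1 (Fill).}
Let $M^*$ be a least loaded machine when a job of size $p$ arrives. If some other machine $M_j$ has $l_j+p\le U(S+p)$, assign the job to $M_j$. Otherwise assign it to $M^*$.

\subsection{Upper Bound Result}
\begin{lemma}\label{fill}
If $\rho\le\frac m{m-1}$, then Fill is $\lambda$-good for $\lambda=(m-\rho)(2-\rho)/\rho$, where $U(S)=\rho(S+\lambda)/m$.
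\end{lemma}
\begin{proof}
We show that the least load $l_{min}$ always satisfies
\begin{equation}\label{inv}
l_{min}=0\qquad\text{or}\qquad l_{min}+\theta\le U(S).
\end{equation}
This suffices. Indeed, a job of size $p\le1$ that goes to $M^*$ then produces either the load $p$ or a load at most $U(S)-\theta+p\le U(S+p)$.

Condition \eqref{inv} holds initially, and it is preserved when the job avoids $M^*$. Suppose that the job goes to $M^*$. Let $S'=S+p$, and let $z$ be the average load of the other $m-1$ machines. The job fits on none of them, so $z+p>U(S')$. Also $p\le S'-(m-1)z$. Together these give
\[
S'>(m-2)z/\theta+1-\gamma .
\]
\textbf{Case 1:} $z\ge\theta$. Then $S'>m-\rho=m\theta$. The new least load is at most $S'/m$, and
$U(S')-S'/m=\gamma S'/m+(1-\gamma)\theta\ge\theta$.

\noindent\textbf{Case 2:} $z<\theta$. The new least load is at most $z$, and
\[
U(S')-z>1-\gamma-z\Big(1-\frac{(m-2)(1-\theta)}\theta\Big).
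\]
The bracket is nonnegative because $\rho\le\frac m{m-1}$. So the right side is at least its value at $z=\theta$, which is $m-\rho-(m-1)\theta=\theta$.\qed
\end{proof}

\begin{lemma}\label{ls}
For $m=2$, LS is $\lambda$-good for $\lambda=1-2\gamma$.
\end{lemma}
\begin{proof}
Let $V=S+\lambda$ just before a job of size $p$ arrives. The job finishes by $(V-\lambda)/2+p$. If $V\le1$, then $(V-\lambda)/2\le\gamma V$. The bound $\gamma V+p$ is at most $\rho p$ when $V\le p$, and at most $\rho(V+p)/2$ when $V\ge p$. If $V>1$, then
\[
\frac{\rho(V+p)}2-\frac{V-\lambda}2-p=\frac{\gamma V+\lambda-(1-\gamma)p}2\ge0 .
\]
So the job always finishes by $\rho\max\{p,(V+p)/2\}$.\qed
\end{proof}

\begin{theorem}\label{ub1}
If $1<\rho<\frac32$ and \eqref{range} holds, then $K_m(\rho,\Delta)\le\lambda_m(\rho)\Delta+\frac m{\rho-1}+1$.
\end{theorem}
\begin{proof}
Assumption \eqref{range} implies $\rho\le\frac m{m-1}$. Combine Lemma~\ref{reduce} with Lemma~\ref{ls} if $m=2$ and $\rho>\frac43$, and with Lemma~\ref{fill} otherwise.\qed
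\end{proof}

\noindent\textbf{Observations}
\begin{itemize}
\item For every $\Delta$, the numbers $K_2(\frac43,\Delta)$, $K_3(\frac{16}{11},\Delta)$ and $K_3(\frac{15}{11},\Delta)$ are within $10$ of $\frac13\Delta$, $\frac{51}{88}\Delta$ and $\frac{42}{55}\Delta$, respectively.
\item We have $\lambda_m(\rho)<m-1$, and $\lambda_m(\rho)\to m-1$ as $\rho\to1$. Fix $m$ and let $\Delta\to\infty$. With lookahead $\lfloor c\Delta\rfloor$, the optimal ratio tends to $1$ if $c\ge m-1$, and it stays bounded away from $1$ if $c<m-1$.
\end{itemize}

\section{Competitive Analysis Results on $m$ Identical Machines}
In this section $m\ge3$ and $\mu=\mu(\rho)$. Define
\[
\eta=1-\gamma-x,\qquad \beta=x(2-\gamma-x)=x(1+\eta),\qquad H=1+2x\eta .
\]
Then $\beta=\rho\mu$. Using $1-x=2\gamma x$, we obtain $\eta=\gamma(2x-1)$ and
\begin{equation}\label{id}
\beta+\gamma H=1,\qquad H=x(3-2x),\qquad 2\beta-H=2x-1 .
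\end{equation}
It follows that
\begin{equation}\label{ineq}
\begin{gathered}
0<\eta<\gamma,\qquad \beta>x>6\eta,\qquad \beta+\gamma\ge\tfrac{15}{16},\\
1<H\le\tfrac98,\qquad H<2x,\qquad H<1+2\gamma .
\end{gathered}
\end{equation}
Here $x-6\eta=(7x^2-9x+3)/x>0$, and $\beta+\gamma=1-\gamma(H-1)$.

\subsection{Lower Bound Result}
On many machines the adversary does better by sending many long jobs.

\begin{theorem}\label{lb2}
For $m\ge3$ and $1<\rho<\frac32$, we have $K_m(\rho,\Delta)\ge(\mu m-1)\Delta-2m$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{adv} with $y=x$ and $e=\lceil(1-x)m/\rho\rceil$, which lies between $1$ and $m-1$. The first term is
\[
x\Big(\frac{2m}\rho-m-1+e\Big)\ge\frac m\rho\,x(3-\rho-x)-x\ge\mu m-1 .
\]
The second term is
\[
\frac{m(1+x)}\rho-(m+1)x-e(1-x)\ge\frac m\rho\big(1+x-\rho x-(1-x)^2\big)-1=\mu m-1 .
\]
The theorem follows.\qed
\end{proof}

\subsection{A Semi-online Algorithm with Asymptotically Minimum Lookahead}
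The algorithm first packs the larger jobs of the initial window under a staircase of load limits. It then uses the short jobs of that window to build up a group of heavily loaded machines. Once such a group exists, LS is safe. If the list ends earlier, the staircase leaves enough room for the remaining jobs.

The \emph{level} of a set of jobs with total size $S$ is $B=\beta+\rho S/m$. The level of a partial schedule is that of its assigned jobs. For $0<\omega\le\rho$ let
\[
c_B(\omega)=\begin{cases}B-1+\omega&\text{if }B-1+\omega<\min\{B,H\},\\ B&\text{otherwise.}\end{cases}
\]
The \emph{cap} of $M_j$ at level $B$ is $c_j=c_B(j\rho/m)$. Caps are nondecreasing in $j$ and in $B$. A job of size $w$ \emph{fits} on $M_j$ if $l_j+w\le c_j$.

Let $G=\{M_j:j\ge m/\rho\}$. Every machine of $G$ has cap $B$. Since $m\ge3$,
\begin{equation}\label{G}
\gamma m/\rho<|G|\le\gamma m/\rho+1\le m/\rho .
\end{equation}
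A set of machines is \emph{heavy} if it has at least $\gamma m/\rho$ members and their average load is at least $H$. Finally, put
\[
\tau=\frac{2x-1}4,\qquad k=\Big\lceil(\mu m+2)\Delta+\frac{2m}\tau+\frac m\gamma\Big\rceil .
\]

\noindent\textbf{Algorithm 2 (Staircase).}
If $n\le k$, schedule the list optimally. Otherwise proceed as follows.
\begin{enumerate}
\item When $J_1$ arrives, scan the first $k$ jobs and collect those larger than $\tau$ in a set $A$. Stop early if the total size of $A$ reaches $mH$. Assign $A$ by the first of these rules that applies.
\begin{enumerate}
\item If $A$ has total size at least $mH$, use LS.
\item If more than $m$ jobs of $A$ are larger than $x$, put the $m$ largest on $M_1,\dots,M_m$ in nondecreasing order of size. Take the others in non-increasing order and put each on a machine of $G$ with load below $H$. Once there is no such machine, use LS.
\item Otherwise use the caps at the level of $A$, and take the jobs in non-increasing order. Put each on the machine of lowest index on which it fits. If it fits nowhere, put it on the empty machine of highest index.
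\end{enumerate}
\item Assign each job $J_i\notin A$ with $i\le n-k$ when it arrives. If a heavy set exists, use LS. Otherwise use the caps at the level of the assigned jobs together with $J_i$, and put $J_i$ on a machine on which it fits, in $G$ if possible.
\item When $J_{n-k+1}$ arrives, assign all remaining jobs by LPT.
\end{enumerate}

\subsection{Upper Bound Result}
\begin{theorem}\label{ub2}
For $m\ge3$ and $1<\rho<\frac32$, Staircase is well defined and $\rho$-competitive. Hence
$K_m(\rho,\Delta)\le(\mu m+2)\Delta+\frac{16m}{3-2\rho}+\frac m{\rho-1}+1$.
\end{theorem}

We prove the theorem through Lemmas~\ref{settled}--\ref{step1}. Fix the input and let $T=C_{OPT}(\sigma)$. A partial schedule of level $B$ is \emph{settled} if it has a heavy set and all loads are at most $\max\{B,\rho T\}$. It is \emph{regular} if every nonempty machine $M_j$ satisfies at least one of the following.
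\begin{itemize}
\item[(R1)] $l_j\le c_j$.
\item[(R2)] $M_j$ holds a single job, of size $q>x$, and every $M_i$ with $i>j$ holds a job of size at least $q$.
\item[(R3)] $M_j\in G$, $B\ge H$ and $l_j\le\rho T$.
\end{itemize}
In a regular schedule all loads are at most $\max\{B,\rho T\}$. So a regular schedule with a heavy set is settled. Regularity is preserved when we add a job to a machine on which it fits at the new level.

\begin{lemma}\label{settled}
A settled schedule remains settled when LS adds a job.
\end{lemma}
\begin{proof}
Let $h$ be the least load. If $h\le H$, the heavy set gives $\rho S/m\ge\rho h+\gamma(H-h)$, and so $B\ge h+\beta+\gamma H=h+1$. If $h>H$, then $B\ge\beta+\rho h\ge h+1$. In both cases the new job finishes by $B$.\qed
\end{proof}

The next lemma shows that both kinds of schedule are ready for the end of the list.

\begin{lemma}\label{finish}
Consider a settled or regular schedule in which the unassigned jobs of size at most $\gamma T$ have total size at least $\mu m$. Then LPT completes it with makespan at most $\rho T$.
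\end{lemma}
\begin{proof}
Let $B$ and $l_j$ be the level and the loads before LPT starts. Let $P$ be the total size of the unassigned jobs larger than $\gamma T$. Since $mT\ge S+P+\mu m$,
\begin{equation}\label{vol}
\rho T\ge B+\rho P/m .
\end{equation}
In particular, all $l_j$ are at most $\rho T$. A job of size at most $\gamma T$ finishes by $\rho T$, by Lemma~\ref{basic}. While the larger jobs are added, the level stays at most $\rho T$. Lemma~\ref{settled} therefore covers the settled case.

Now let the schedule be regular, and suppose that a job of size $p>\gamma T$ is the first to finish after $\rho T$. Put $h=\rho T-p>0$. Just before this job is added, every load exceeds $h$ and the level is at most $\rho T$. Hence $h+p>\beta+\rho h$. This gives $\gamma h<p-\beta\le(1-\beta)p=\gamma Hp$. By \eqref{ineq},
\[
h<H\qquad\text{and}\qquad\rho T<(H+1)p<2\rho p .
\]
So $p>T/2$.

Every machine with $l_i\le h$ has received a job of size at least $p$ from LPT. If this applied to all machines, there would be $m+1$ jobs larger than $T/2$, which is impossible. Let $j$ be the least index with $l_j>h$, and put $\omega=j\rho/m$. Counting the failing job, at least $j$ of the jobs left to LPT have size at least $p$. By \eqref{vol},
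\begin{equation}\label{key}
h\ge B-(1-\omega)p .
\end{equation}
\textbf{Case 1:} $M_j$ satisfies (R2). Its job has size $q>\max\{h,x\}$, so
$2\rho q=q+q/x>h+1\ge\rho T$.
Thus each of $M_j,\dots,M_m$ held a job larger than $T/2$ before LPT started. With the $j$ jobs above, this makes $m+1$ such jobs, a contradiction.

\noindent\textbf{Case 2:} $M_j$ does not satisfy (R2), and $\omega\ge1$. Then $h\ge B$ by \eqref{key}. Under (R1) this contradicts $l_j>h$. Under (R3) it contradicts $h<H$.

\noindent\textbf{Case 3:} $M_j$ does not satisfy (R2), and $\omega<1$. Then $M_j\notin G$, so (R1) holds. By \eqref{key}, $B-1+\omega\le h<H$. Hence $c_j=B-1+\omega\le h<l_j$, contradicting (R1).\qed
\end{proof}

It remains to show that jobs fit under the staircase. We use an area argument. Let $B$ be the level of a set that contains all assigned jobs and at least one more. Call a nondecreasing function $f$ on $(-\infty,B]$ a \emph{load bound} if $l_j\ge f(c_j)$ for all $j$. We have $B-\beta>\frac\rho m\sum_jl_j$, and $c_B$ is nondecreasing with $c_B(\omega)\ge\min\{B,B-1+\omega\}$. So every load bound satisfies
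\begin{equation}\label{area}
B-\beta>\int_0^\rho f(c_B(\omega))\,d\omega\ \ge\ \gamma f(B)+\int_{B-1}^Bf(c)\,dc .
\end{equation}

\begin{lemma}\label{small}
Let $B$ be the level of a set that contains all assigned jobs and a further job of size $w$. If this job fits nowhere, then $w>\frac5{16}$. If in addition $B>1+w$, then $w>\frac7{16}$.
\end{lemma}
\begin{proof}
The function $f(c)=\max\{0,c-w\}$ is a load bound. Put $u=B-w$. If $u\le0$, then $w\ge\beta>\frac12$. If $0<u\le1$, then \eqref{area} and \eqref{ineq} give
\[
w>\beta-(1-\gamma)u+\frac{u^2}2\ge\beta-\frac{(1-\gamma)^2}2=\beta+\gamma-\frac12-\frac{\gamma^2}2\ge\frac5{16}.
\]
If $u>1$, they give $w>\beta+\gamma u-\frac12>\frac7{16}$.\qed
\end{proof}

\begin{lemma}\label{pack}
Under rule 1(c), every job of size at most $x$ fits on some machine.
\end{lemma}
\begin{proof}
Let $B$ be the level of $A$. Then $x<\beta\le B<\beta+\rho H=1+H$. Suppose that a job of size $w\le x$ is the first such job to fit nowhere. Then $l_j>c_j-w$ for all $j$. All assigned jobs have size at least $w$, and every machine with $c_j\ge w$ is nonempty.

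\smallskip\noindent\textbf{Case 1:} $B\le1+w$. For a load bound $f$ write
\[
E(f)=\beta-B+\gamma f(B)+\int_{B-1}^Bf(c)\,dc .
\]
By \eqref{area}, $E(f)<0$ for every load bound. Take $f(c)=\max\{w,c-w\}$ for $c\ge w$, and $f(c)=0$ for $c<w$. Put $d=x-w\ge0$ and $t=B-2w$. Note that
\[
\beta-w(2-\gamma-w)=d(\gamma+2\eta+d),\qquad 1-w=\gamma+\eta+d .
\]
If $t\le0$, then
\[
E(f)=\beta-B+w(\gamma+B-w)=d(\gamma+2\eta+d)-t(\gamma+\eta+d)\ge0,
\]
which is impossible. So $t>0$. The part of $f$ above $w$ then adds $\gamma t+t^2/2$ to this expression, and
\begin{align*}
E(f)&=d(\gamma+2\eta+d)-t(\eta+d)+t^2/2\\
&=\gamma d+(\eta+d-t/2)^2+t^2/4-\eta^2 .
\end{align*}
As $E(f)<0$, the second line gives $t<2\eta$ and $d<\eta^2/\gamma<\eta$. The first line then gives $E(f)\ge-\eta t$. Since $x>6\eta$, we also have $w-2t>\eta$. We obtain a contradiction by finding a load bound whose value of $E$ is larger by at least $\eta t$.

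\textbf{Sub-case 1.1:} Every machine with cap $B$ has load at least $w+2t$. Then we may raise $f(B)$ from $w+t$ to $w+2t$. This increases $E$ by $\gamma t\ge\eta t$.

\textbf{Sub-case 1.2:} Some machine with cap $B$ has load $q<w+2t$. Since $q<2w$, it holds a single job, and $q>B-w=w+t$. This job fits on its machine, so it was placed on the machine of lowest index on which it fitted. Every machine with $w+2t\le c_i<B$ has a lower index. It was therefore already nonempty, and its load is at least $q$. So all machines with cap at least $w+2t$ have load above $w+t$, and we may raise $f$ to $w+t$ on $[w+2t,B]$. On $[w+2t,2w]$ the old value was $w$. Hence $E$ increases by at least $t(w-2t)\ge\eta t$.

\smallskip\noindent\textbf{Case 2:} $B>1+w$. By Lemma~\ref{small}, $w>\frac7{16}$, and so $B>H$. Put $s=1+H-B\in(0,1)$. Then $c_B(\omega)=B$ exactly when $\omega\ge s$. All caps exceed $w$, so $f(c)=w$ for $c<B$ and $f(B)=B-w$ define a load bound. Put $v=1-w$ and $\kappa=(\gamma+H-1)/2$. The first inequality of \eqref{area}, together with $\gamma B+\beta=\rho-\gamma s$, gives
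\begin{align*}
0&>\beta-B+sw+(\rho-s)(B-w)\\
&=\rho v-s(2v+2\kappa-s)\\
&\ge\rho v-(v+\kappa)^2\ =\ v\big(w-(H-1)\big)-\kappa^2 .
\end{align*}
But $\kappa=\gamma/2+x\eta\le1-x\le v$. Also $\kappa\le\frac5{16}<w-(H-1)$, because $H\le\frac98$. The last expression is thus positive, a contradiction.\qed
\end{proof}

\begin{lemma}\label{step1}
Step 1 assigns all of $A$ and produces a settled or regular schedule.
\end{lemma}
\begin{proof}
Under rule (a), the set of all machines is heavy. All loads are at most $S/m+1$, which is at most $B$ because $\gamma S/m+\beta\ge1$. So the schedule is settled.

Under rule (b), let $q>x$ be the $(m+1)$-st largest size in $A$. Then $\rho T\ge2\rho q=q+q/x>1+q$. Suppose that a job of size $w\le q$ is added to a machine of $G$ with load below $H$. If the machine held one job, its new load is at most $1+q$. Otherwise it held a job larger than $x$ and another job of size at least $w$. Then $w<H-x$, and the new load is below
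\[
2H-x=1+x-(2x-1)^2<1+q .
\]
So the loads stay below $\rho T$. If all machines of $G$ reach load $H$, the schedule is settled, and it remains so by Lemma~\ref{settled}. If not, the machines outside $G$ satisfy (R2). Those in $G$ satisfy (R3), because $B>\beta+\rho x>2x>H$.

Under rule (c), a job that fits nowhere has size $q>x$, by Lemma~\ref{pack}. There are at most $m$ jobs larger than $x$ and they come first, so an empty machine is available. All machines of higher index than the chosen one already hold a job of size at least $q$. The chosen machine now exceeds its cap and receives no further job of $A$, so it satisfies (R2). All other nonempty machines satisfy (R1).\qed
\end{proof}

\noindent\textit{Proof of Theorem~\ref{ub2}.}
Assume $n>k$. The total size of $A$ is below $mH+1\le2m$, so $|A|<2m/\tau$.

We claim that Step 2 uses caps only for jobs among the first $k$, and only for jobs of size at most $\tau$. After rule 1(a) a heavy set exists, and caps are never used. Otherwise all jobs outside $A$ among the first $k$ have size at most $\tau<\frac14$, so they fit by Lemma~\ref{small}. Their total size is at least $(k-|A|)/\Delta\ge\mu m+2$. It suffices to show that $G$ is heavy if all of them have been assigned using caps.

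\noindent\textbf{Case 1:} They all went to $G$. By \eqref{id}, \eqref{G} and $\beta>\frac12$,
\[
|G|H\le(1-\beta)m/\rho+H<\mu m+2 .
\]
So $G$ is heavy.

\noindent\textbf{Case 2:} Some of them went outside $G$. Just after the last such job, every machine of $G$ had load above the current level minus $\tau$. Each later job, of size $w$ say, raised the level by $\rho w/m$. It raised the average load of $G$ by $w/|G|$, which is at least as much by \eqref{G}. The final level is at least $\beta+\rho\mu=2\beta$. So the average load of $G$ exceeds $2\beta-\tau$, which is at least $H$ by \eqref{id}.

This proves the claim. By Lemmas~\ref{step1} and~\ref{settled}, the schedule is settled or regular throughout Step 2.

When Step 3 starts, at least $k-|A|$ jobs are unassigned. Fewer than $m/\gamma$ of them are larger than $\gamma T$. The others have total size at least $(k-2m/\tau-m/\gamma)/\Delta\ge\mu m$. By Lemma~\ref{finish}, the final makespan is at most $\rho T$.

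The bound on $K_m$ follows from $2/\tau=8(2\rho-1)/(3-2\rho)\le16/(3-2\rho)$.\qed

\section{Concluding Remarks}
A fixed lookahead does not improve the deterministic competitive ratio when job sizes are unrestricted. For sizes in a known interval $[1,\Delta]$, every fixed ratio $1<\rho<\frac32$ is attainable. We determined the lookahead it requires up to $O_\rho(1)$ on two and three machines, and up to $O_\rho(m+\Delta)$ in general. For large $m$ and $\Delta$ the requirement is about $m\Delta$ when $\rho$ is close to $1$, and about $m\Delta/3$ when $\rho$ is just below $\frac32$.

\medskip\noindent\textbf{Research Challenges}
\begin{itemize}
\item For fixed $m\ge4$ and $1+\frac1{2m-3}<\rho<\frac32$, our bounds locate the coefficient of $\Delta$ only within an interval of length $3$. Does Lemma~\ref{adv}, optimized over $e$ and $y$, give its exact value?
\item What is $K_m(\rho,\Delta)$ for $\rho\ge\frac32$? On three machines this concerns the range $\frac32\le\rho<\frac53$.
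\item How much lookahead can randomization save?
\end{itemize}

\end{document}
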